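\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}\newcommand{\cX}{\mathcal X}
\newcommand{\ka}{\mathsf a}\newcommand{\kb}{\mathsf b}
\newcommand{\kc}{\mathsf c}\newcommand{\kd}{\mathsf d}
\newcommand{\hR}{\widehat R}\newcommand{\hS}{\widehat S}
\newcommand{\hQ}{\widehat Q}\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Zero-sum linear quadratic stochastic integral games:\\ coupled FBSVIEs and causal feedback}
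\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study zero-sum linear quadratic games for stochastic Volterra integral equations with square integrable kernels in three cases: uncontrolled diffusion, deterministic coefficients, and random coefficients with separable (for example, sufficiently H\"older) diffusion kernels. With no convexity or sign assumption, we prove that the forward-backward optimality system is well posed uniformly in the initial time if and only if the cost admits a nondegenerate completion of squares by a causal feedback. In the last two cases this is equivalent to regular solvability of a Riccati equation. Uniformly convex-concave games therefore have feedback saddle points. If the control weight is boundedly invertible and one noise direction is uncontrolled, then mere existence of an open-loop saddle point for every adapted free term forces uniqueness, solvability of all subgames, and a feedback saddle point. An example shows that the condition on the noise cannot be omitted.

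\medskip\noindent\textit{Keywords:} stochastic integral games, saddle points, causal feedback, forward-backward stochastic Volterra integral equations, stochastic Riccati equations, random coefficients
\end{abstract}

\section{Introduction}

A dynamic game can be solved by controls fixed in advance or by rules that react to the state. For zero-sum linear quadratic (LQ) differential games, the first problem leads to a forward-backward system and the second to a Riccati equation \cite{SY}. For Volterra dynamics a feedback must also account for memory. Such causal feedbacks were constructed for deterministic systems by Pritchard and You \cite{PY} and by You \cite{You}.

Wang and Shi \cite{WS}, building on Chen and Yong \cite{CY}, introduced the stochastic integral game with random coefficients. Their main theorem says that an open-loop saddle point exists exactly when the cost is convex-concave and a coupled forward-backward stochastic Volterra integral equation (FBSVIE) is solvable. Their solvability theorem for this FBSVIE requires a smallness condition and no terminal cost. They left open both the general case and the construction of a causal feedback.

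Later work on stochastic Volterra feedback concerns mainly one player and deterministic coefficients \cite{AMP,WYZ,HW,GW}. The closest result is that of Hamaguchi and Wang \cite{HW}, who characterize optimal feedbacks by a Riccati--Volterra equation and solve it under uniform convexity. Deterministic forward-backward Volterra systems are solved under monotonicity in \cite{LWY}. For stochastic differential equations, the one-player Riccati equation with random coefficients was solved under convexity assumptions in \cite{Tang,SXY}. Sun \cite{Sun} solved the Riccati equation of a uniformly convex-concave game with deterministic coefficients. For differential games with random coefficients, solvability is obtained in \cite{ZX,TLX} under additional conditions on the data.

Our feedback results assume one of the following: the controls do not enter the diffusion; the coefficients are deterministic; or the diffusion kernels are separable in the sense of (H2)(c) below. The first two cases allow singular diffusion kernels. The third allows random coefficients together with controlled diffusion. In these cases we prove three results.

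First, well-posedness of the FBSVIE, uniformly in the initial time, is equivalent to a causal factorization of the cost. In the last two cases it is also equivalent to regular solvability of a Riccati equation (Theorem \ref{th:fact}). No convexity, monotonicity or smallness is assumed. Secondly, every uniformly convex-concave game has a feedback saddle point (Theorem \ref{th:suff}). This extends the existence theorem of \cite{Sun} to random coefficients and to Volterra dynamics. Thirdly, suppose that the control weight is boundedly invertible and that one noise direction is uncontrolled. Then existence of a solution on $[0,T]$ for every adapted free term already implies the uniform well-posedness. This gives a necessary and sufficient condition for saddle points to exist for all free terms, and shows that they come from a feedback (Theorems \ref{th:self} and \ref{th:main}).

We do not obtain a feedback when the coefficients are random, the diffusion is controlled, and the diffusion kernels are merely bounded and measurable. Nor do we treat Riccati equations with a singular effective control weight.

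Several ideas come from earlier work. The form of the feedback is that of \cite{HW}, and defining the Riccati solution as a value follows \cite{Tang,SXY}. The link between invertible truncations and triangular factorization goes back to Gohberg and Krein \cite{GK}. For forward-backward differential equations with constant coefficients, Yong \cite{Yong} found that solvability for all random data imposes conditions at intermediate times. The main difficulty here is that the Riccati equation is infinite dimensional and its quadratic term has no sign. We bound the number of oscillations of the value by the Gurarii--James inequality for nested projections \cite{GG,James}. Between two oscillations, a smallness argument familiar from quadratic backward equations \cite{Tev} applies.

Section 2 formulates the problem. Section 3 constructs the value operator, and Section 4 derives the feedback and the Riccati equation. Section 5 treats saddle points and gives examples.

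\section{Problem formulation and preliminaries}

Let $W$ be an $\ell$-dimensional Brownian motion with augmented filtration $(\cF_t)$, and put $E_t=E[\,\cdot\,|\cF_t]$. Diffusion coefficients have $\ell$ components, and summation over them is implicit in products. The state $X$ is $\mathbb R^n$-valued and solves
\begin{equation}\label{state}
\begin{split}
X(t)=\varphi(t)&+\int_0^t[A(t,s)X(s)+B(t,s)u(s)]\,ds\\
&+\int_0^t[C(t,s)X(s)+D(t,s)u(s)]\,dW(s),
\end{split}
\end{equation}
where $u=(u_1,u_2)$ belongs to $\cU=L^2_{\mathbb F}(0,T;\mathbb R^{m_1+m_2})$. Player 1 minimizes and Player 2 maximizes
\[
J(\varphi;u)=E\int_0^T[\ip{QX}{X}+2\ip{SX}{u}+\ip{Ru}{u}]\,dt+E\ip{GX(T)}{X(T)}.
\]
To include the terminal value, put $\mu=dt+\delta_T$, $H=L^2([0,T],\mu;\mathbb R^n)$, $Q(T)=G$ and $u(T)=0$. States and free terms lie in the space $\cX$ of adapted elements of $L^2(\Omega;H)$. We write $|\cdot|$ for Euclidean, $H$ and Hilbert--Schmidt norms, and $\|\cdot\|$ for mean square norms and operator norms. Throughout the paper we assume:

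\medskip\noindent
(H1) The weights $Q,S,R$ are bounded and progressive, $G$ is bounded and $\cF_T$-measurable, and $Q,R,G$ are symmetric. The kernels vanish for $t\le s$ and are jointly Borel in $t$ and progressive in $(s,\omega)$. There are deterministic $\kappa_1\in L^2(\mu\otimes ds)$ and $\kappa_2\in L^2(0,T)$ such that $|A|+|B|\le\kappa_1(t,s)$, and $|C|+|D|\le\kappa_2(t-s)$ for $s<t<T$. The processes $C(T,\cdot)$ and $D(T,\cdot)$ are bounded.

\medskip
If $G=0$, the kernels may be set to zero at $t=T$. Let $\ka_s=A(\cdot,s)$, viewed as a map into $H$, and define $\kb_s,\kc_s,\kd_s$ likewise. Then $\kc,\kd$ are bounded and $|\ka_s|+|\kb_s|\le\kappa(s)$ for a deterministic $\kappa\in L^2(0,T)$. Equation \eqref{state} reads $X=\varphi+\cA X+\cB u$, where
\[
\cA X=\int_0^T\ka X\,ds+\int_0^T\kc X\,dW,\qquad
\cB u=\int_0^T\kb u\,ds+\int_0^T\kd u\,dW.
\]
Let $\Pi_I$ be multiplication by $1_I$, and put $\Pi_t=\Pi_{[t,T]}$. An operator is \emph{causal} if it maps the range of each $\Pi_t$ into the range of $\Pi_t$. Below, $L$ is a constant and $\varepsilon(\cdot)$ a function with $\varepsilon(0+)=0$. Both may change from line to line.

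For intervals $I\subset[0,T)$, the Cauchy--Schwarz inequality and It\^o's isometry give
\begin{equation}\label{small}
\|\Pi_I\cA\|+\|\Pi_I\cB\|+\|\kappa\|_{L^2(I)}+|\Pi_I\kc_s|+|\Pi_I\kd_s|\le\varepsilon(|I|).
\end{equation}
The same holds for the Lebesgue and It\^o parts of $\cA,\cB$ separately. Solving on consecutive short intervals shows that $\Id-\cA$ has a bounded causal inverse.

The \emph{forward state} is the continuous $H$-valued process
\[
\chi_s=E_s\varphi+\int_0^s\alpha\,dr+\int_0^s\gamma\,dW,\qquad \alpha=\ka X+\kb u,\quad\gamma=\kc X+\kd u.
\]
It satisfies $\chi_T=X$ and $E\sup_s|\chi_s|^2\le L(\|\varphi\|^2+\|u\|^2)$. If $\varphi$ is $\cF_s$-measurable, then
\begin{equation}\label{flow}
\Pi_sX=\Pi_s\chi_s+\cA\Pi_sX+\cB\Pi_su.
\end{equation}
The \emph{subgame} $(t,h)$, with $h\in L^2(\Omega,\cF_t;H)$, has free term $\Pi_th$ and controls in $\Pi_t\cU$. A superscript $u$ refers to the control $u$ and the free term $0$. For $u\in\Pi_t\cU$ and $I=[t,t')$, \eqref{small} yields
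\begin{equation}\label{local}
\|\Pi_IX^u\|+\Big\|\sup_{t\le s\le t'}\Big|\chi^u_s-\int_t^s\kd u\,dW\Big|\,\Big\|\le\varepsilon(|I|)\|\Pi_Iu\|.
\end{equation}

For $Y\in\cX$ write $p_s=E_sY=EY+\int_0^sq\,dW$. Then $\cA^*Y=\ka^*p+\kc^*q$ and $\cB^*Y=\kb^*p+\kd^*q$. The coupled FBSVIE of the game is
\begin{equation}\label{FB}
X=\varphi+\cA X+\cB u,\qquad Y=QX+S^\top u+\cA^*Y,\qquad SX+Ru+\cB^*Y=0.
\end{equation}
With $Z(t,s)=q_s(t)$, the middle equation says that $(Y,Z)$ is the M-solution of the adjoint backward Volterra equation. For any $u$ the first two equations determine $X$ and $Y$, and
\begin{equation}\label{expand}
J(\varphi;u+v)=J(\varphi;u)+2\ip{SX+Ru+\cB^*Y}{v}+\ip{\Theta v}{v}.
\end{equation}
Here $\Theta v=SX^v+Rv+\cB^*Y^v$ is bounded and self-adjoint, with blocks $\Theta_{ij}$. We call $u$ \emph{stationary} on an interval if the last equation of \eqref{FB} holds there.

Formula \eqref{expand} contains the criterion of \cite{WS}: $u$ is an open-loop saddle point if and only if \eqref{FB} holds and $\Theta_{11}\ge0\ge\Theta_{22}$. We also need a duality formula. If $v$ vanishes on $[t,T)$, then $(\Id-\cA)\Pi_tX^v=\Pi_t\chi^v_t$, and so
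\begin{equation}\label{dual}
\ip{\Theta u}{v}=E\int_0^t[\ip{QX^u+S^\top u}{X^v}+\ip{SX^u+Ru}{v}]\,ds+E\ip{\Pi_tY^u}{\chi^v_t}.
\end{equation}

A \emph{gain} is a progressive process $k$ of Hilbert--Schmidt operators defined on $H$, with $k_s=k_s\Pi_s$ and $E_t\int_t^T|k|^2ds\le L$ for all $t$. Integration by parts gives the standard estimates
\begin{equation}\label{bmo}
E\int_0^T|k_s|^2|z_s|^2ds\le L\,E\sup_s|z_s|^2,\qquad E\Big(\int_0^T|k|^2ds\Big)^2\le2L^2
\end{equation}
for continuous adapted $z$.

\begin{definition}
A \emph{causal feedback} $K=(K^0,K^1)$ consists of a bounded progressive matrix process $K^0$ and a gain $K^1$. Put
\[
K[X,\chi](s)=K^0(s)X(s)+K^1_s\chi_s,\qquad\cT_Ku=u-K[X^u,\chi^u].
\]
We call $K$ \emph{admissible} if $\cT_K$ maps $\cU$ onto $\cU$.
\end{definition}

\begin{lemma}\label{le:inj}
The operator $\cT_K$ is bounded, causal and injective. If $K$ is admissible, $\cT_K^{-1}$ is bounded and causal. If $|K^1|$ is dominated by a deterministic $L^2$ function, $K$ is admissible.
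\end{lemma}

\begin{proof}
Boundedness follows from \eqref{bmo}, and causality is clear. Suppose $\cT_Ku=0$ on $[0,t)$. For a stopping time $\tau\le t$ put $\bar X=1_{[0,\tau)}X^u$ and $f=1_{[0,\tau)}K^1\chi^u$. Then
$\bar X=1_{[0,\tau)}((\cA+\cB K^0)\bar X+\cB f)$.
Applying \eqref{small} on consecutive intervals gives $\|\bar X\|\le L\|f\|$. Hence, with $L_0$ independent of $\tau$,
\[
E\sup_{s\le\tau}|\chi^u_s|^2\le L_0E\int_0^\tau|K^1_s|^2|\chi^u_s|^2ds.
\]
Take $\tau_j=t\wedge\inf\{s:\int_0^s|K^1|^2dr\ge j/(2L_0)\}$. By induction, $\chi^u$, $X^u$ and $u$ vanish before $\tau_j$. Thus $u=0$ on $[0,t)$, which proves injectivity and causality of the inverse.

Under the last hypothesis, \eqref{local} gives $\|\Pi_I(\cT_K-\Id)\Pi_I\|\le\varepsilon(|I|)$. So $\cT_K$ can be inverted interval by interval.
\end{proof}

\begin{definition}
Fix $\varphi$, an admissible $K$ and $v\in\cU$. For $\nu\in\cU$ let $u[\nu]$ be the unique solution of $u=K[X,\chi]+v+\nu$. The pair $(K,v)$ is a \emph{feedback saddle point}, with outcome $u[0]$, if for all $\nu_1,\nu_2$
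\[
J(\varphi;u[(0,\nu_2)])\le J(\varphi;u[0])\le J(\varphi;u[(\nu_1,0)]).
\]
\end{definition}

The controls $u[(\nu_1,0)]$ are exactly the square integrable pairs in which Player 2 follows the feedback. The same holds with the roles exchanged.

\section{The value operator in Hilbert space}

Let $\Theta^t$ be the compression of $\Theta$ to $\Pi_t\cU$. In this section we assume
\begin{equation}\tag{U}
\text{every $\Theta^t$ is invertible, and }\sup_{t<T}\|(\Theta^t)^{-1}\|<\infty.
\end{equation}
On $\cH=\cX\times\cU\times\cX$ define the self-adjoint operator
\[
\cL(X,u,Y)=(QX+S^\top u-Y+\cA^*Y,\ SX+Ru+\cB^*Y,\ \cA X+\cB u-X).
\]
System \eqref{FB} is $\cL w=-(0,0,\varphi)$. Eliminating $X$ and $Y$ shows that (U) is equivalent to uniform invertibility of the compressions $\cL^t$ to $\Pi_t\cH$, $t\le T$. This is what we mean by uniform well-posedness of the FBSVIE.

The operator $\cL^t$ commutes with indicators of $\cF_t$-events. If a stopping time $\tau$ takes finitely many values, $\cL^\tau$ is the direct sum of the restrictions of $\cL^t$ to the events $\{\tau=t\}$. Its inverse therefore obeys the same bound. The operators
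\[
\cG_\tau=(\cL^\tau)^{-1}\Pi_\tau\cL
\]
are uniformly bounded projections onto $\Pi_\tau\cH$. For $\sigma\le\tau$ we have $\Pi_\tau\cL\cG_\sigma=\Pi_\tau\cL$, and hence $\cG_\sigma\cG_\tau=\cG_\tau\cG_\sigma=\cG_\tau$.

For a subgame $(t,h)$ let $(X,u,Y)=-(\cL^t)^{-1}(0,0,\Pi_th)$, and define the \emph{value operator} by $P_th=E_tY$.

\begin{lemma}\label{le:P}
\begin{enumerate}
\item[(i)] $P_t$ is given by an $\cF_t$-measurable self-adjoint operator on $H$, bounded uniformly in $(t,\omega)$, with $P_t=\Pi_tP_t\Pi_t$. The stationary control of the subgame has cost $E\ip{P_th}{h}$.
\item[(ii)] For $h\in H$, the map $t\mapsto P_th$ is continuous in $L^4(\Omega;H)$.
\item[(iii)] If $\varphi$ is $\cF_t$-measurable and $u$ is stationary on $[t,T)$, then $\Pi_sE_sY=P_s\chi_s$ for $s\ge t$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $f=(0,0,\Pi_th)$ and $f'=(0,0,\Pi_th')$ we have $E\ip{P_th}{h'}=-\ip{(\cL^t)^{-1}f}{f'}$. So $P_t$ is bounded and self-adjoint on $L^2(\Omega,\cF_t;H)$. It commutes with indicators of $\cF_t$-events, and thus acts pointwise in $\omega$ with the same bound. Also $\ip{Y}{\Pi_th}=\ip{Y}{X-\cA X-\cB u}=J(\Pi_th;u)$. This proves (i).

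For (ii), let $f=(0,0,h)$ and $w_t=(\cL^t)^{-1}\Pi_tf$. For $s<t$,
\[
w_s-w_t=(\cL^s)^{-1}\Pi_{[s,t)}(f-\cL w_t)=(\Id-\cG_t)\Pi_{[s,t)}w_s.
\]
The first expression gives left continuity and the second right continuity. Since $E_t$ is strongly continuous, $P_th$ is continuous in $L^2$. It is bounded, so it is continuous in $L^4$.

For (iii), \eqref{flow} and causality of $\cA,\cB$ give $\cL^s\Pi_s(X,u,Y)=-(0,0,\Pi_s\chi_s)$.
\end{proof}

Applying (ii) to a countable dense set of $h$, we choose a progressive version of $P$. Measurability of $P$ is always meant in the strong sense. Put
\[
\hQ=Q+\kc^*P\kc,\qquad\hS=S+\kd^*P\kc,\qquad\hR=R+\kd^*P\kd.
\]
From now on $\pi=\{t_0<\dots<t_M\}$ runs through the dyadic partitions of $[0,T]$. We write $I_i=[t_i,t_{i+1})$, $P_i=P_{t_i}$ and $E_i=E_{t_i}$.

\begin{lemma}\label{le:sum}
For $\gamma\in L^2_{\mathbb F}(0,T;H^\ell)$, and uniformly over $\|\gamma'\|\le1$,
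\[
\sum_iE\Big\langle P_{i+1}\int_{I_i}\gamma\,dW,\int_{I_i}\gamma'\,dW\Big\rangle\longrightarrow E\int_0^T\ip{P\gamma}{\gamma'}\,ds.
\]
\end{lemma}

\begin{proof}
Both sides are bounded by $L\|\gamma\|$. So we may take $\gamma=\phi h$, with $h\in H$ and $\phi$ a bounded $\mathbb R^\ell$-valued process. Since $E|\int_{I_i}\phi\,dW|^4\le L|I_i|^2$, replacing $P_{i+1}$ by $P_i$ changes the sum by at most $L\max_i\|(P_{i+1}-P_i)h\|_{L^4}$. The new sum equals $\sum_iE\int_{I_i}\ip{P_i\gamma}{\gamma'}ds$. Now use Lemma \ref{le:P}(ii).
\end{proof}

\begin{lemma}\label{le:R}
The process $\hR$ has a bounded inverse, and
$\Sigma_\pi=\sum_i\Pi_{I_i}(\Theta^{t_i})^{-1}\Pi_{I_i}$ converges strongly to $\hR^{-1}$.
\end{lemma}

\begin{proof}
Given $u$, let $u^i$ vanish before $t_i$, equal $u$ on $I_i$, and be continued so that $\Pi_{t_{i+1}}\Theta u^i=0$. Put $\mathcal S_\pi u=\sum_i\Pi_{I_i}\Theta u^i$. Then $\Sigma_\pi\mathcal S_\pi u=u$. By \eqref{dual}, Lemma \ref{le:P}(iii) and \eqref{local},
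\[
\ip{\Theta u^i}{\Pi_{I_i}v}=E\int_{I_i}\ip{Ru}{v}\,ds+E\Big\langle P_{i+1}\int_{I_i}\kd u\,dW,\int_{I_i}\kd v\,dW\Big\rangle+r_i,
\]
where $|r_i|\le\varepsilon(|\pi|)\|\Pi_{I_i}u\|\|\Pi_{I_i}v\|$. Lemma \ref{le:sum} gives $\mathcal S_\pi u\to\hR u$ in norm. As $\|\Sigma_\pi\|\le L$, we obtain $\Sigma_\pi\hR u\to u$ and $\|u\|\le L\|\hR u\|$. Both claims follow because $\hR$ is symmetric.
\end{proof}

\section{Causal feedback via a Riccati equation}

We now assume that one of three cases holds, and we fix that case.

\medskip\noindent
(H2) (a) $D=0$; or (b) all kernels and weights are deterministic; or (c) for $s<t$,
\[
C(t,s)=\sum_ke_k(t)C_k(s),\qquad D(t,s)=\sum_ke_k(t)D_k(s).
\]
In (c), the $e_k$ are deterministic scalar functions with $\sum_k\int e_k^2\,d\mu<\infty$. The processes $C_k,D_k$ are progressive, and $\sum_k(|C_k|^2+|D_k|^2)$ is bounded.

\begin{remark}
Case (c) holds if the diffusion kernels, as functions of $t$, have extensions bounded in the Sobolev space $W^{\beta,2}(0,T)$ for some $\beta\in(1/2,1)$. To see this, take $e_k(t)=(1+k)^{-\beta}\cos(k\pi t/T)$. This covers bounded random kernels that are uniformly H\"older in $t\in(s,T]$ of order greater than $1/2$. It also covers $(t-s)^\vartheta$ times a bounded progressive process in $s$, for every $\vartheta\ge0$.
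\end{remark}

In case (c) let $V=\ell^2(\mathbb R^n)$ and $\iota v=\sum_ke_kv_k$. Then $\iota:V\to H$ is Hilbert--Schmidt, and $\kc_s=\Pi_s\iota\tilde c_s$, $\kd_s=\Pi_s\iota\tilde d_s$ with $\tilde c,\tilde d$ bounded. Under (U), martingale representation defines $\Lambda^\pi$ by
\[
\iota^*P_{i+1}=E_i[\iota^*P_{i+1}]+\int_{I_i}\Lambda^\pi\,dW.
\]
To estimate it we use the following form of the Gurarii--James inequality \cite{GG,James}. We include the short proof.

\begin{lemma}\label{le:GJ}
Let $\cG_0,\dots,\cG_{2^r}$ be operators on a Hilbert space, of norm at most $L_0$, with $\cG_k\cG_l=\cG_{\max(k,l)}$. Then, with $\lambda=(4-(1+L_0)^{-2})^{1/2}<2$,
\[
\sum_{k<2^r}\|(\cG_k-\cG_{k+1})y\|\le2L_0\lambda^r\|y\|.
\]
\end{lemma}

\begin{proof}
The left side equals $\ip{y}{\sum_kx_k}$, where $x_k=(\cG_k-\cG_{k+1})^*v_k$ for suitable unit vectors $v_k$. Let $x,x'$ be sums of the $x_k$ over two adjacent ranges, the second starting at $l$. Then $\cG_l^*x=0$ and $\cG_l^*x'=x'$. Hence $\max(\|x\|,\|x'\|)\le(1+L_0)\|x-x'\|$. The parallelogram law gives $\|x+x'\|\le\lambda\max(\|x\|,\|x'\|)$. Iterate $r$ times and use $\|x_k\|\le2L_0$.
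\end{proof}

\begin{lemma}\label{le:key}
Under {\rm(U)} and {\rm(H2)(c)}, $E_j\int_{t_j}^T|\Lambda^\pi|^2ds\le L$, with $L$ independent of $j$ and $\pi$.
\end{lemma}

\begin{proof}
Put $F_i=\iota^*P_i$ and $N_i=\iota^*P_i\iota$. Both are bounded in Hilbert--Schmidt norm. Let
\[
\sigma_i=E_i|F_{i+1}-E_iF_{i+1}|^2,\quad\theta_i=E_i|N_{i+1}-E_iN_{i+1}|^2,\quad\rho_i=\int_{I_i}\kappa^2ds+|\Pi_{I_i}\iota|^2.
\]
We have $\sum_i\rho_i\le L$, and we must bound $E_j\sum_{i\ge j}\sigma_i$.

\emph{Step 1: one interval.} Let $\ip{\cdot}{\cdot}_i$ be the inner product of $\cH$ with $E_i$ in place of $E$. The operator $(\cL^{t_i})^{-1}$ is bounded and symmetric for this conditional product, since it commutes with indicators of $\cF_{t_i}$-events. For $h\in H$ and $f=(0,0,h)$ put
\[
w=-(\cL^{t_i})^{-1}\Pi_{t_i}f,\qquad w^+=-(\cL^{t_{i+1}})^{-1}\Pi_{t_{i+1}}f,\qquad g^h=\Pi_{I_i}(f+\cL w^+).
\]
Then $w=w^+-(\cL^{t_i})^{-1}g^h$. Use primes for the objects attached to $h'$. By symmetry, $\ip{w}{f'}_i=\ip{w^+}{f'}_i+\ip{g^h}{w'}_i$. Since $g^h$ is supported in $I_i$, this reads
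\begin{equation}\label{schur}
\ip{P_ih}{h'}-E_i\ip{P_{i+1}h}{h'}=-\ip{g^h}{(\cL^{t_i})^{-1}g^{h'}}_i.
\end{equation}
For $s\in I_i$, with $p_s=E_s[P_{i+1}h]$,
\[
g^h(s)=(\ka_s^*p_s+\tilde c_s^*\Lambda^\pi_sh,\ \kb_s^*p_s+\tilde d_s^*\Lambda^\pi_sh,\ h(s)).
\]
Let $(v_l)$ be an orthonormal basis of $V$. The last formula gives
\[
\sum_l\|g^{\iota v_l}\|_i^2\le L(\rho_i+\theta_i),\qquad
\|g^h\|_i^2\le|\Pi_{I_i}h|^2+L(\rho_i+\sigma_i)|h|^2.
\]
Insert these bounds in \eqref{schur}, with one argument equal to $\iota v_l$. Let the other run first through the vectors $\iota v_{l'}$, and then through countable dense subsets of $\Pi_{I_i}H$ and of $\Pi_{t_{i+1}}H$. We obtain
\begin{gather}
|N_i-E_iN_{i+1}|\le L_1(\rho_i+\theta_i),\label{dN}\\
|F_i\Pi_{I_i}|^2\le L(\rho_i+\theta_i),\qquad
|F_i\Pi_{t_{i+1}}-E_iF_{i+1}|^2\le L(\rho_i+\theta_i)(\rho_i+\sigma_i).\label{dF}
\end{gather}

\emph{Step 2: the number of oscillations.} We identify an index with its partition time. Put $\eta=1/(4L_1)$, $\tau_0=j$ and
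\[
\tau_{k+1}=M\wedge\min\{i>\tau_k:|N_i-N_{\tau_k}|>\eta\}.
\]
We claim that for some $r$, independent of $\pi$, $j$ and $k$,
\begin{equation}\label{half}
\mathbb P(\tau_{k+4^r}<M\mid\cF_{\tau_k})\le1/2.
\end{equation}
Fix $O\in\cF_{\tau_k}$ and relabel the times so that $k=0$. Work in $\ell^2(\cH)$, with operators acting coordinatewise. Put
\[
f=(1_O\Pi_{\tau_0}(0,0,\iota v_l))_l,\qquad w_k=-\cG_{\tau_k}\cL^{-1}f.
\]
Then $\|f\|^2\le L\,\mathbb P(O)$. Let $y_k$ be the random Hilbert--Schmidt operator whose $l$th column is $\iota^*$ applied to the $Y$-component of the $l$th coordinate of $w_k$. By the definition of $P$, $1_ON_{\tau_k}=E_{\tau_k}y_k$.

Apply Lemma \ref{le:GJ} to the projections $\cG_{\tau_k}$ with $k=0,2^r,2\cdot2^r,\dots,4^r$. It gives $k_0$ and $k_1=k_0+2^r\le4^r$ such that $\|w_{k_0}-w_{k_1}\|\le L(\lambda/2)^r\|f\|$. For $k_0\le k\le k_1$ we have $w_k-w_{k_1}=\cG_{\tau_k}(w_{k_0}-w_{k_1})$, and hence
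\[
\|y_k-y_{k_1}\|\le L(\lambda/2)^r\|f\|.
\]
By orthogonality of martingale increments, some $k\in[k_0,k_1)$ satisfies
\[
\|(E_{\tau_{k+1}}-E_{\tau_k})y_{k_1}\|^2\le L2^{-r}\|f\|^2.
\]
For this $k$,
\[
\eta^2\,\mathbb P(O\cap\{\tau_{4^r}<M\})\le E[1_O|N_{\tau_{k+1}}-N_{\tau_k}|^2]\le L\big((\lambda/2)^{2r}+2^{-r}\big)\mathbb P(O).
\]
Taking $r$ large proves \eqref{half}. Iterating \eqref{half} gives $E_j\#\{k:\tau_k<M\}\le2\cdot4^r$.

\emph{Step 3: summation.} On $\{\tau_k\le i<\tau_{k+1}\}$ we have $|N_i-N_{\tau_k}|\le\eta$. So \eqref{dN} gives
\[
E_i|N_{i+1}-N_{\tau_k}|^2-|N_i-N_{\tau_k}|^2\ge\theta_i-2\eta L_1(\rho_i+\theta_i)=\tfrac12(\theta_i-\rho_i).
\]
Sum over $i$ and $k$. Since $N$ is bounded, Step 2 yields $E_j\sum_{i\ge j}\theta_i\le L$.

Finally, $\sigma_i=E_i|F_{i+1}|^2-|E_iF_{i+1}|^2$, and
\[
|E_iF_{i+1}|^2\ge|F_i|^2-|F_i\Pi_{I_i}|^2-2|F_i|\,|F_i\Pi_{t_{i+1}}-E_iF_{i+1}|.
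\]
By \eqref{dF} and Young's inequality, $\frac12\sigma_i\le E_i|F_{i+1}|^2-|F_i|^2+L(\rho_i+\theta_i)$. Summing over $i\ge j$ completes the proof.
\end{proof}

In case (c), let $\Lambda$ be a weak $L^2$ limit of $\Lambda^\pi$ along a subsequence. By weak lower semicontinuity, the bound of Lemma \ref{le:key} holds for $\Lambda$ at dyadic times, and hence at all times. Thus $\Lambda$ is a gain. In cases (a) and (b), all terms containing $\Lambda$ are omitted. Define
\begin{equation}\label{K}
k^a=\ka^*P+\tilde c^*\Lambda,\qquad k^b=\kb^*P+\tilde d^*\Lambda,\qquad K=(-\hR^{-1}\hS,\,-\hR^{-1}k^b).
\end{equation}

\begin{lemma}\label{le:fb}
Assume {\rm(U)} and {\rm(H2)}. If $\varphi$ is $\cF_t$-measurable and $u$ is stationary on $[t,T)$, then $u=K[X,\chi]$ on $[t,T)$.
\end{lemma}

\begin{proof}
On $[t,T)$ we have $SX+Ru+\kb^*p+\kd^*q=0$, and $\kb^*p=\kb^*P\chi$ by Lemma \ref{le:P}(iii). It remains to show that $\kd^*q=\kd^*P\gamma+\tilde d^*\Lambda\chi$.

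Let $v\in\cU$ be bounded and vanish before some dyadic time greater than $t$. For fine $\pi$, Lemma \ref{le:P}(iii) gives
\[
\sum_iE\int_{I_i}\ip{q}{\Pi_{t_{i+1}}\kd v}\,ds=\sum_iE\Big\langle P_{i+1}\chi_{t_{i+1}},\int_{I_i}\kd v\,dW\Big\rangle.
\]
By \eqref{small}, the left side tends to $E\int\ip{\kd^*q}{v}ds$. On the right, write $\chi_{t_{i+1}}=\chi_{t_i}+\int_{I_i}\alpha\,ds+\int_{I_i}\gamma\,dW$. The terms with $\alpha$ contribute at most $\varepsilon(|\pi|)$. The terms with $\gamma$ tend to $E\int\ip{\kd^*P\gamma}{v}ds$, by Lemma \ref{le:sum}.

In case (c), the terms with $\chi_{t_i}$ add up to $\sum_iE\int_{I_i}\ip{\Lambda^\pi\chi_{t_i}}{\tilde dv}ds$. The step approximations of $\chi$ converge strongly and $\Lambda^\pi$ converges weakly. So the limit is $E\int\ip{\tilde d^*\Lambda\chi}{v}ds$.

In case (a) these terms vanish. In case (b) they vanish because $P_s$ is deterministic. Indeed, the processes adapted to the increments of $W$ after $s$ form a closed invariant subspace of the self-adjoint operator $\cL^s$, and hence of its inverse.
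\end{proof}

In cases (b) and (c), the Riccati equation is the requirement that, for all $t$ and all $h\in H$,
\begin{equation}\label{Ric}
\ip{P_th}{h}=E_t\Big[\ip{Gh(T)}{h(T)}+\int_t^T\Phi_s(h(s),h)\,ds\Big],
\end{equation}
where
\[
\Phi_s(x,h)=\ip{\hQ x}{x}+2\ip{k^ah}{x}-\ip{\hR^{-1}(\hS x+k^bh)}{\hS x+k^bh}.
\]
Here $\hQ,\hS,\hR,k^a,k^b$ are formed from the unknown $(P,\Lambda)$. By polarization, \eqref{Ric} makes each $\ip{P_th}{h'}$ an It\^o process.

\begin{definition}
A \emph{regular solution} is a bounded progressive self-adjoint process $P_t=\Pi_tP_t\Pi_t$ such that $\hR^{-1}$ is bounded, \eqref{Ric} holds, and the feedback \eqref{K} is admissible. In case (b), $P$ is required to be deterministic. In case (c), it comes with a gain $\Lambda$ such that $\ip{\Lambda_th}{v}$ is the martingale integrand of $\ip{P_th}{\iota v}$ for all $h\in H$ and $v\in V$.
\end{definition}

By Lemma \ref{le:inj}, admissibility is automatic in case (b) and whenever $D=0$.

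\begin{theorem}\label{th:fact}
Under {\rm(H1)} and {\rm(H2)}, the following are equivalent.
\begin{enumerate}
\item[(i)] Condition {\rm(U)} holds.
\item[(ii)] There are an admissible feedback $K$ and a symmetric progressive matrix process $\hR$, bounded with bounded inverse, such that
\begin{equation}\label{fact}
\Theta=\cT_K^*\hR\,\cT_K.
\end{equation}
\end{enumerate}
In cases {\rm(b)} and {\rm(c)} they are also equivalent to:
\begin{enumerate}
\item[(iii)] Equation \eqref{Ric} has a regular solution.
\end{enumerate}
A regular solution is unique and equals the value operator. Under {\rm(i)}, in all three cases, one can take $\hR=R+\kd^*P\kd$ and $K$ as in \eqref{K}. In every subgame one then has
\begin{equation}\label{square}
J(\Pi_th;u)=E\ip{P_th}{h}+E\int_t^T\ip{\hR(u-K[X,\chi])}{u-K[X,\chi]}\,ds.
\end{equation}
\end{theorem}

\begin{proof}
(ii)$\Rightarrow$(i). By Lemma \ref{le:inj}, $\cT_K$ restricts to an automorphism $\cT^t$ of $\Pi_t\cU$, and the inverses are uniformly bounded. Moreover $\Theta^t=(\cT^t)^*\hR\,\cT^t$.

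(i)$\Rightarrow$(ii). Take $K$ from \eqref{K} and put $\cW=\hR\,\cT_K$. By Lemma \ref{le:fb}, $\Pi_t\Theta u=0$ implies $\Pi_t\cW u=0$. In other words, $\Pi_t\cW\Theta^{-1}(\Id-\Pi_t)=0$. Taking adjoints shows that $\cV=\Theta^{-1}\cW^*$ is causal. So $\cW\cV$ is both causal and self-adjoint, and therefore commutes with every $\Pi_t$.

For $v\in\Pi_{I_i}\cU$, we have $\cV v\in\Pi_{t_i}\cU$, and $\cW^*v$ vanishes after $t_{i+1}$. Hence $\Theta^{t_i}\cV v=\Pi_{I_i}\cW^*v$. With $\cW_\pi=\sum_i\Pi_{I_i}\cW\Pi_{I_i}$, it follows that
\begin{equation}\label{diag}
\cW\Theta^{-1}\cW^*=\sum_i\Pi_{I_i}\cW\Pi_{I_i}\cV\Pi_{I_i}=\cW_\pi\Sigma_\pi\cW_\pi^*.
\end{equation}
Now $\cW u=\hR u+\hS X^u+k^b\chi^u$. For bounded $v$, \eqref{local} and the Cauchy--Schwarz inequality give
\[
|\ip{(\cW_\pi-\hR)u}{v}|\le\|u\|\Big(\varepsilon(|\pi|)\|v\|+L\|v\|_\infty|\pi|^{1/2}\|k^b\|_{L^2}\Big).
\]
Thus $\cW_\pi^*v\to\hR v$ in norm. Test \eqref{diag} on two bounded controls and use Lemma \ref{le:R}. The result is $\cW\Theta^{-1}\cW^*=\hR$.

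Hence $\cW$ is onto. It is injective by Lemma \ref{le:inj}, and \eqref{fact} follows. Expanding $J$ around the stationary control of a subgame, and using Lemmas \ref{le:P}(i) and \ref{le:fb}, gives \eqref{square}.

(i)$\Rightarrow$(iii). Consider the auxiliary problem with control $(x,u,y)$, state $X'=\varphi+\cA x+\cB u$, and cost
\[
E\int_0^T[\ip{Qx}{x}+2\ip{Sx}{u}+\ip{Ru}{u}+2\ip{X'-x}{y}]\,dt+E\ip{GX'(T)}{X'(T)}.
\]
It satisfies (H1) and the same case of (H2). Its adjoint state equals $y$ on $[0,T)$. Put $x(T)=X'(T)$ and $y(T)=GX'(T)$. Its optimality system on $[t,T]$, with any right side, is then an equation for $\cL^t$. So it satisfies (U) and has the same $P$ and $\Lambda$.

Apply \eqref{square} to this problem, with the zero control and the subgame $(t,1_Oh)$, where $O\in\cF_t$ and $h\in H$. The forward state is constant. On $O$ the integrand in \eqref{square} is $\ip{\widehat M^{-1}g}{g}$, where
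\[
\widehat M=\begin{pmatrix}\hQ&\hS^\top&-\Id\\ \hS&\hR&0\\-\Id&0&0\end{pmatrix},\qquad g=\begin{pmatrix}k^ah\\k^bh\\h(s)\end{pmatrix}.
\]
The solution of $\widehat M(x,u,y)=g$ is $x=-h(s)$, $u=\hR^{-1}(\hS h(s)+k^bh)$, $y=\hQ x+\hS^\top u-k^ah$. So the integrand equals $-\Phi_s(h(s),h)$, and \eqref{Ric} holds.

In case (c), let $f$ and $z$ be the drift and the martingale integrand of $\ip{P_th}{\iota v}$. By \eqref{bmo}, $\int_0^T|f|ds\in L^2(\Omega)$. Dominated convergence gives
\[
\|\ip{\Lambda^\pi h}{v}-z\|^2\le E\sum_i\Big(\int_{I_i}|f|\,ds\Big)^2\longrightarrow0.
\]
Hence $z=\ip{\Lambda h}{v}$.

(iii)$\Rightarrow$(ii). Let $P$ be any regular solution. Fix a subgame $(t,h)$ and a control. In case (b) put $z=\chi$ and omit the terms with $\xi$ below. In case (c) put
\[
z_s=\Pi_th+\int_t^s\alpha\,dr,\qquad\xi_s=\int_t^s(\tilde cX+\tilde du)\,dW.
\]
Then $\Pi_s(z_s+\iota\xi_s)=\Pi_s\chi_s$, and $X(s)=z_T(s)+(\iota\xi_s)(s)$ for almost every $s\ge t$.

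Let $\mathsf E_N$ average over the dyadic intervals of level $N$, keeping the value at $T$. Let $\xi^N$ consist of the first $N$ coordinates of $\xi$. The It\^o process $\chi^N=\mathsf E_Nz+\iota\xi^N$ is finite dimensional. It converges to $z+\iota\xi$ in $L^2(\Omega;C([t,T];H))$. Its drift and diffusion coefficients converge in $L^2(\Omega;L^1)$ and $L^2(\Omega;L^2)$, respectively. For $s\in I_i$, \eqref{small} gives
\[
E|(\mathsf E_N(z_T-z_s))(s)|^2\le|I_i|^{-1}E|\Pi_{I_i}(z_T-z_s)|^2\le|I_i|^{-1}\varepsilon(|I_i|)\|\Pi_{I_i}(X,u)\|^2.
\]
Also $\mathsf E_Nz_T\to z_T$, and $|(\iota(\xi_s-\xi^N_s))(s)|^2\le\sum_ke_k(s)^2\,|\xi_s-\xi^N_s|^2$. Hence $\chi^N_s(s)\to X(s)$ in $L^2(ds\,d\mathbb P)$.

Apply the finite-dimensional It\^o formula to $\ip{P_s\chi^N_s}{\chi^N_s}$. This process has an integrable supremum, and its drift is integrable by \eqref{bmo}. So we may take expectations. Letting $N\to\infty$ and using \eqref{bmo} again, we find
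\begin{multline*}
E\ip{GX(T)}{X(T)}-E\ip{P_th}{h}\\
=E\int_t^T[-\Phi_s(X,\chi)+2\ip{k^a\chi}{X}+2\ip{k^b\chi}{u}+\ip{P\gamma}{\gamma}]\,ds.
\end{multline*}
Adding the running cost gives \eqref{square}. The case $t=0$, $h=0$ is \eqref{fact}.

By admissibility, each subgame has a control with $u=K[X,\chi]$ on $[t,T)$. By \eqref{square}, this control is stationary and has cost $E\ip{P_th}{h}$. So $P$ is the value operator, and this also determines $\Lambda$.
\end{proof}

\section{Saddle points and coupled FBSVIEs}

\subsection{A sufficient condition for feedback saddle points}

Let $\cJ(u_1,u_2)=(u_1,-u_2)$. Then $\ip{\Theta u}{\cJ u}=\ip{\Theta_{11}u_1}{u_1}-\ip{\Theta_{22}u_2}{u_2}$.

\begin{theorem}\label{th:suff}
Let {\rm(H1)} and {\rm(H2)} hold.
\begin{enumerate}
\item[(i)] Assume {\rm(U)}. For $\varphi\in\cX$, let $\hat u$ be the solution of \eqref{FB}, and put $v^\varphi=\hat u-K[\hat X,\hat\chi]$ with $K$ from \eqref{K}. Then $(K,v^\varphi)$ is a feedback saddle point if and only if $\hR_{11}\ge0\ge\hR_{22}$. These inequalities hold whenever $\Theta_{11}\ge0\ge\Theta_{22}$. If $\varphi$ is deterministic, then $v^\varphi=0$.
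\item[(ii)] Assume $\Theta_{11}\ge\delta$ and $\Theta_{22}\le-\delta$ for some $\delta>0$. Then {\rm(U)} holds, $\hR_{11}\ge\delta$ and $\hR_{22}\le-\delta$. Moreover, every square integrable control of one player occurs in a square integrable pair in which the opponent follows the feedback.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\cT_K(u[\nu]-\hat u)=\nu$. By \eqref{expand} and \eqref{fact}, $J(\varphi;u[\nu])=J(\varphi;\hat u)+\ip{\hR\nu}{\nu}$. This proves the equivalence in (i). Lemma \ref{le:fb} gives $v^\varphi=0$ for deterministic $\varphi$.

Suppose $\ip{\Theta u}{\cJ u}\ge\delta\|u\|^2$ with $\delta\ge0$. If $\delta>0$, each self-adjoint $\Theta^t$ satisfies $\|\Theta^tu\|\ge\delta\|u\|$, so (U) holds. Under (U), for $f\in\Pi_t\cU$,
\[
\ip{(\Theta^t)^{-1}f}{\cJ f}\ge\delta\|(\Theta^t)^{-1}f\|^2.
\]
Hence $\ip{\Sigma_\pi f}{\cJ f}\ge\delta\|\Sigma_\pi f\|^2$ for all $f\in\cU$. Take $f=\hR u$ and use Lemma \ref{le:R}. We get $\ip{\hR u}{\cJ u}\ge\delta\|u\|^2$, which gives the signs in (i) and (ii).

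For the last claim, let $f=(f_1,0)$ and $g=(\cT_K^{-1})^*f$. The preceding inequality implies $(\hR^{-1})_{22}\le0$. Therefore
\[
\delta\|\Theta\|^{-2}\|f_1\|^2\le\ip{\Theta^{-1}f}{f}=\ip{\hR^{-1}g}{g}\le L\|g_1\|\,\|f_1\|.
\]
So the adjoint of $(\cT_K^{-1})_{11}$ is bounded below, and $(\cT_K^{-1})_{11}$ is onto. Thus every $u_1$ is the first component of some $u[(\nu_1,0)]$. The argument for Player 2 is symmetric.
\end{proof}

\subsection{A necessary and sufficient condition}

Condition (U) concerns all subgames. Under the next assumption it follows from existence on $[0,T]$ alone.

\medskip\noindent
(H3) The weight $R$ has a bounded inverse. There is a progressive unit vector $\zeta(s)\in\mathbb R^\ell$ such that $\sum_j\zeta^j(s)D^j(t,s)=0$ for all $t$.

\medskip
The second requirement holds if $D=0$, or if some component of $W$ is not multiplied by a control. The next theorem does not need (H2).

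\begin{theorem}\label{th:self}
Let {\rm(H1)} and {\rm(H3)} hold. Then \eqref{FB} has at least one solution for every $\varphi\in\cX$ if and only if {\rm(U)} holds. In that case $\|(\Theta^t)^{-1}\|\le\|\Theta^{-1}\|$ for all $t$.
\end{theorem}

\begin{proof}
Condition (U) clearly gives solvability. For the converse, we first show that $\Theta$ is invertible. Let $f\in\cU$. The kernels of $\cA'=\cA-\cB R^{-1}S$ satisfy (H1), so we can define
\[
Y_0=(\Id-(\cA')^*)^{-1}S^\top R^{-1}f,\qquad u_0=R^{-1}(f-\cB^*Y_0).
\]
Then $\cL(0,u_0,Y_0)=(0,f,\cB u_0)$. Adding a solution of \eqref{FB} with $\varphi=\cB u_0$ gives $w=(X,u,Y)$ with $\cL w=(0,f,0)$. This means $\Theta u=f$. So $\Theta$ is onto, and it is invertible because it is self-adjoint.

Now fix $t\in(0,T)$ and $u\in\Pi_t\cU$. The process $W^\zeta=\int\zeta\cdot dW$ is a Brownian motion. For $0<\delta<t$ put $\xi_\delta=\operatorname{sign}(W^\zeta_t-W^\zeta_{t-\delta})$. Then $\Pi_t\Theta(\xi_\delta u)=\xi_\delta\Theta^tu$. We claim that
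\begin{equation}\label{osc}
\|(\Id-\Pi_t)\Theta(\xi_\delta u)\|\longrightarrow0\quad\text{as }\delta\to0.
\end{equation}
Let $v$ vanish on $[t,T)$, with $\|v\|\le1$, and put $y=\Pi_tE_tY^u$. By \eqref{dual},
\[
\ip{\Theta(\xi_\delta u)}{v}=E\ip{\xi_\delta y}{\chi^v_t}.
\]
Replacing $y$ by $y_\delta=E_{t-\delta}y$ causes an error of at most $L\|y-y_\delta\|$, which tends to zero. Next write
\[
\chi^v_t=\chi^v_{t-\delta}+\int_{t-\delta}^t\kd v\,dW+\Big(\int_{t-\delta}^t(\ka X^v+\kb v)\,ds+\int_{t-\delta}^t\kc X^v\,dW\Big).
\]
The variable $\xi_\delta y_\delta$ is a stochastic integral against $W^\zeta$ over $[t-\delta,t]$. It is therefore orthogonal to the first term, and by (H3) also to the second. By \eqref{small} and $X^v=\cA X^v+\cB v$, the bracket has norm at most $\varepsilon(\delta)$, uniformly in $v$. This proves \eqref{osc}.

Let $\delta\to0$ in $\|u\|=\|\xi_\delta u\|\le\|\Theta^{-1}\|\,\|\Theta(\xi_\delta u)\|$. We obtain $\|u\|\le\|\Theta^{-1}\|\,\|\Theta^tu\|$. Since $\Theta^t$ is self-adjoint, the theorem follows.
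\end{proof}

We can now sharpen the criterion of \cite{WS}.

\begin{theorem}\label{th:main}
Under {\rm(H1)--(H3)}, the following are equivalent.
\begin{enumerate}
\item[(i)] The game has an open-loop saddle point for every $\varphi\in\cX$.
\item[(ii)] $\Theta_{11}\ge0\ge\Theta_{22}$, and $\Theta$ has a factorization as in Theorem \ref{th:fact}{\rm(ii)}.
\end{enumerate}
In cases {\rm(b)} and {\rm(c)}, the factorization may be replaced by regular solvability of \eqref{Ric}. When these conditions hold, the open-loop saddle point is unique and is the outcome of the feedback saddle point $(K,v^\varphi)$. Every subgame then has a unique open-loop saddle point, given by $u=K[X,\chi]$.

If $D=0$ and $R_{11}\ge0\ge R_{22}$, then, with no condition on $\Theta_{11}$ or $\Theta_{22}$, a feedback saddle point exists for every $\varphi$ if and only if \eqref{FB} is solvable for every $\varphi$.
\end{theorem}

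\begin{proof}
By \eqref{expand}, (i) means that $\Theta_{11}\ge0\ge\Theta_{22}$ and that \eqref{FB} is always solvable. By Theorem \ref{th:self}, the latter is (U). Theorems \ref{th:fact} and \ref{th:suff}(i), with Lemma \ref{le:fb}, give the first part.

For the last part, $\hR=R$, so sufficiency follows from Theorems \ref{th:self} and \ref{th:suff}(i). Conversely, at a feedback saddle point both partial derivatives of $\nu\mapsto J(\varphi;u[\nu])$ vanish at $0$. Since $\nu\mapsto u[\nu]$ is an affine isomorphism of $\cU$, the outcome solves \eqref{FB}.
\end{proof}

\subsection{Further remarks and examples}

\begin{remark}
In cases (b) and (c), the sign conditions can also be expressed by Riccati equations. By Theorem \ref{th:fact}, $\Theta_{11}\ge0$ if and only if, for every $\delta>0$, the equation for Player 1 alone with weight $R_{11}+\delta$ has a regular solution. Indeed, nonnegativity gives (U) for $\Theta_{11}+\delta$. Conversely, invertibility for all $\delta>0$ excludes negative spectrum. The same applies to Player 2 with $R_{22}-\delta$.
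\end{remark}

\begin{remark}
Suppose the kernels are bounded and do not depend on $t$ for $t>s$. Then (c) holds with $V=\mathbb R^n$ and $\iota x\equiv x$. On constant $h$, \eqref{Ric} is the matrix stochastic Riccati equation for $(\iota^*P\iota,\Lambda\iota)$. So for a uniformly convex-concave differential game with random coefficients, in any dimension, this equation has a bounded solution whose martingale part is in BMO.
\end{remark}

\begin{example}
Consider the classical game
\[
X(t)=\varphi(t)+\int_0^t(u_1+u_2)\,ds,\qquad J=E\Big[\int_0^T(u_1^2-u_2^2)\,dt+X(T)^2\Big].
\]
System \eqref{FB} is solved by $u_2(t)=-u_1(t)=E_t\varphi(T)$. For $T=1$, the operator $\Theta_{22}$ is nonpositive and has a kernel. For $T>1$ it is not nonpositive, so there is no open-loop saddle point. Theorem \ref{th:main} gives a feedback saddle point in both situations. Thus it applies beyond uniform convexity-concavity.
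\end{example}

\begin{example}
The condition on the noise in (H3) cannot be dropped. We add a controlled diffusion to a game with a conjugate point, a phenomenon known from deterministic games \cite{Del}. Let $\ell=1$, $T=2$, $u_1=(u',u'')$, and
\begin{gather*}
X(t)=\varphi(t)+\int_0^t(1_{s<1}u'+1_{s\ge1}u_2)\,ds+\int_0^tu''\,dW,\\
J=E\Big[\int_0^2(|u_1|^2-u_2^2)\,dt+X(2)^2\Big].
\end{gather*}
The coefficients are deterministic and $R$ is invertible. Clearly $\Theta_{11}\ge1$, and $\Theta_{22}\le0$ by the Cauchy--Schwarz inequality. Write $p_s=E_sX(2)=p_0+\int_0^sq\,dW$. Stationarity means $u'=-1_{s<1}p$, $u''=-q$ and $u_2=1_{s\ge1}p$. So \eqref{FB} becomes
\[
p_2=\varphi(2)-\int_0^1p\,ds+\int_1^2p\,ds-\int_0^2q\,dW.
\]
Let $q^\varphi$ be the martingale integrand of $\varphi(2)$. Comparing means and integrands, the equation reduces to
\[
p_0=E\varphi(2),\qquad(1+|s-1|)\,q_s=q^\varphi_s.
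\]
Hence an open-loop saddle point exists for every $\varphi$.

In the subgame at time $1$ with constant free term $x\ne0$, however, stationarity would give $Ep_2=x+Ep_2$. This subgame has no saddle point, and (U) fails.
\end{example}

\end{document}
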